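\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tw}{\tilde{w}}

\title{A Short Proof That Gradient Descent\\ Agnostically Learns a ReLU with Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Awasthi, Tang and Vijayaraghavan: under Gaussian marginals and arbitrary labels, randomly initialized gradient descent on the squared loss reaches error $O(\OPT)+\eps$ with constant probability, where $\OPT$ is the error of the best ReLU of moderate bias. The proof follows a single potential and needs no Lipschitz bound on the gradient. It allows every learning rate up to $1$, and with a constant rate it takes $O(\log(1/\eps))$ iterations in every dimension. The same argument covers finite samples and non-Gaussian marginals, the latter under fewer assumptions than before.
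\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient descent is routinely run on losses that are neither convex nor smooth, and on data that no model in the class fits. All three difficulties are already present in \emph{agnostic learning of one ReLU neuron}. This paper shows that, for this problem, a few elementary inequalities are enough to handle them.

Let $D$ be a distribution of pairs $(\tx,y)\in\R^d\times\R$, and write $x=(\tx,1)$. With $\sigma(z)=\max(z,0)$, the neuron with parameters $w=(\tw,b_w)\in\R^d\times\R$ has loss
\[
L(w)=\tfrac12\E\big[(\sigma(w^\top x)-y)^2\big].
\]
For constants $C_1\ge1$ and $C_2>0$, the benchmark is
\[
\OPT=\min_{w\in H}L(w),\qquad H=\{(\tw,b_w):\ \norm{\tw}\in[1/C_1,C_1],\ |b_w|\le C_2\}.
\]
The algorithm is unconstrained gradient descent, $w_{t+1}=w_t-\eta\nabla L(w_t)$.

Awasthi, Tang and Vijayaraghavan~\cite{ATV} proved that if $\tx$ is a standard Gaussian and $w_0$ is random, then with constant probability one of the first $\mathrm{poly}(d,1/\eps)$ iterates has loss $O(\OPT)+\eps$. Their proof builds on the realizable analysis of Vardi, Yehudai and Shamir~\cite{VYS}. It runs two interdependent inductions, one for the distance to the optimal parameters and one for the loss against the optimal neuron. The second needs a Lipschitz estimate for the gradient, which holds only while the iterates stay away from the origin. The initialization is analyzed by a mean and variance calculation over the sphere.

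\subsection{Our Results}

We prove their theorem without any of these three ingredients, for the same algorithm and the same initialization. The latter is
\begin{equation}\label{eq:w0}
w_0=(r|Z|\,\hat w,\ 0),\qquad Z\sim\mathcal N(0,1),\quad \hat w\text{ uniform on }\mathbb S^{d-1}\text{ and independent of }Z,
\end{equation}
where $r$ is any fixed scale in $[1/C_1,2C_1]$. This range contains the scales used in \cite[Section~5]{ATV}: a number in $[1,2]$, possibly multiplied by the length of the optimal weight vector.

\begin{theorem}\label{thm:main}
For all $C_1\ge1$ and $C_2>0$ there are $c,C>0$, depending only on $C_1$ and $C_2$, with the following property. Let $d\ge 1$, let $D$ have marginal $\tx\sim\mathcal N(0,I_d)$, and draw $w_0$ as in \eqref{eq:w0}. With probability at least $c$, for every $\eta\in(0,1]$, every $\eps\in(0,1)$ and every integer $T\ge C\eta^{-1}\log(C/\eps)$, the iterates $w_{t+1}=w_t-\eta\nabla L(w_t)$ satisfy
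\[
\min\{L(w_0),L(w_T)\}\le C\cdot\OPT+\eps .
\]
\end{theorem}

Taking $\eta=\Theta(1/d)$ gives the formal version of \cite[Theorem~1.1]{ATV}, with $O(d\log(1/\eps))$ iterations. Taking $\eta$ constant gives the version in the introduction of that paper, with $O(\log(1/\eps))$ iterations. The theorem also locates a good iterate: it is the first one or the last one.

Let $F$ be the loss measured against the optimal neuron in place of $y$. The simplification comes from three observations.
\begin{enumerate}
\item Because the optimal neuron is nonnegative, $F$ has a quadratic upper bound at \emph{every} point, including the origin (Lemma~\ref{lem:descent}). This scalar inequality replaces the smoothness analysis.
\item On $\{F\le F(0)-\delta\}$ we have $\norm{\nabla F}^2=\Omega(F)$, with no hypothesis on $\norm{w}$ (Lemma~\ref{lem:pl}). So the distance to the optimum need not be tracked.
\item If $w$ has a suitable constant length, then $w$ or $-w$ lies in this set (Lemma~\ref{lem:init}). This replaces the calculation over the sphere.
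\end{enumerate}
The entire proof is in Sections~\ref{sec:prelims}--\ref{sec:init} and invokes no outside result. Section~\ref{sec:samples} and Appendix~\ref{app:general} contain extensions.

\subsection{Guarantees Beyond Gaussian Marginals}

The argument uses little about the Gaussian. Suppose that there are constants $\beta_0,\beta_3,\beta_4>0$ (named as in \cite{ATV}) such that every unit vector $\tu\in\R^d$ satisfies:
\begin{enumerate}
\item[(i)] $\E[(\tu^\top\tx)^4]\le\beta_4$;
\item[(ii)] $\Pr[|\tu^\top\tx-t|<\tau]\le\beta_3\tau$ for all $t\in\R$ and $\tau>0$;
\item[(iii)] $\E[\sigma(\tu^\top\tx-C_1C_2)]\ge\beta_0$.
\end{enumerate}
The $O(1)$-regular marginals of \cite{ATV} have these properties by definition. They must also satisfy a condition on two-dimensional projections, which we do not need. The following result, proved in Appendix~\ref{app:general}, therefore contains \cite[Theorem~1.2]{ATV}.

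\begin{theorem}[Non-Gaussian marginals]\label{thm:general}
If the marginal of $\tx$ satisfies \textup{(i)--(iii)}, then the conclusion of Theorem~\ref{thm:main} holds for all $0<\eta\le(1+\beta_4^{1/4})^{-2}$, with $c$ and $C$ depending only on $C_1,C_2,\beta_0,\beta_3,\beta_4$.
\end{theorem}

\section{Related Work}\label{sec:related}

For ReLUs without bias, Frei, Cao and Gu~\cite{FCG} showed that gradient descent reaches error $O(\sqrt{\OPT})+\eps$ on bounded inputs. Error $O(\OPT)+\eps$ was obtained through a convex surrogate loss in \cite{DGKKS} and through a regularized loss in \cite{DKTZ}. For arbitrary bias under Gaussian marginals, Guo and Vijayaraghavan~\cite{GV} and Zarifis et al.~\cite{ZWDD} gave constant-factor approximations, and Liu, Wang and Yan~\cite{LWY} gave an approximation scheme. These three papers analyze other algorithms, and \cite{GV} calls the algorithm of \cite{ATV} for the case of moderate bias. We know of no earlier proof of the guarantee for plain gradient descent other than the one in \cite{ATV}.

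The closest works are \cite{VYS} and \cite{ATV}, and we keep several of their ideas. From \cite[Section~5]{VYS} come the set $\{F\le F(0)-\delta\}$, the expansion of $F$ near $0$ for the initialization, and the lower bound on $\iprod{\nabla F(w),w-v}$ by anti-concentration on the region where both neurons are active (see also \cite{YS}). The use of fourth moments to make this bound dimension-free, and the Cauchy--Schwarz estimate for the label noise, are in \cite{ATV}. Our Lemmas~\ref{lem:spread} and~\ref{lem:pl} are a shortened form of their Lemmas~4.1 and~4.2, with the dependence on $\norm{w}$ removed.

The optimization tools are also known. The conclusion of Lemma~\ref{lem:pl} is a Polyak--\L{}ojasiewicz inequality \cite{Pol,KNS}, and the recursion in Section~\ref{sec:proof} is the usual one for biased gradients, as in Ajalloeian and Stich~\cite{AS}. Subtracting a convex function preserves quadratic upper bounds, a standard fact in difference-of-convex optimization \cite{KW}. A descent lemma of this kind is used for the nonsmooth amplitude loss in phase retrieval; see \cite[Lemma~2.1]{Mel}. Our contribution is the three observations above, which reduce the theorem to this recursion.

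\section{Preliminaries}\label{sec:prelims}

Except in the appendix, $\tx\sim\mathcal N(0,I_d)$. We assume $\E[y^2]<\infty$, since otherwise $\OPT=\infty$. Fix a minimizer $v=(\tv,b_v)$ of $L$ over $H$, and put $B=\sqrt{C_1^2+C_2^2}$, so that $\norm v\le B$ and $B\ge1$. For $u=(\tu,b_u)$ we have $u^\top x\sim\mathcal N(b_u,\norm{\tu}^2)$, and hence
\begin{equation}\label{eq:moments}
\E[(u^\top x)^2]=\norm u^2,\qquad \E[(u^\top x)^4]\le3\norm u^4 .
\end{equation}
Write $f_w=\sigma(w^\top x)$, and define the \emph{realizable loss} $F(w)=\frac12\E[(f_w-f_v)^2]$. Since $\sigma$ is $1$-Lipschitz and $(a+b)^2\le2a^2+2b^2$,
\begin{equation}\label{eq:basic}
F(w)\le\tfrac12\norm{w-v}^2,\qquad L(w)\le2F(w)+2\,\OPT .
\end{equation}

\paragraph{Gradient of the Loss.}
With the convention $\sigma'(z)=\one\{z\ge0\}$ of \cite{ATV}, the gradients are
\[
\nabla L(w)=\E[(f_w-y)\,\sigma'(w^\top x)\,x],\qquad \nabla F(w)=\E[(f_w-f_v)\,\sigma'(w^\top x)\,x].
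\]
We use only these formulas, so differentiability plays no role. For a unit vector $u$, Cauchy--Schwarz and \eqref{eq:moments} give $\iprod{\nabla L(w)-\nabla F(w),u}\le\E[|f_v-y|\,|u^\top x|]\le\sqrt{2\,\OPT}$. Therefore
\begin{equation}\label{eq:noise}
\norm{\nabla L(w)-\nabla F(w)}^2\le2\,\OPT\qquad\text{for all }w .
\end{equation}

\section{Analysis of Gradient Descent (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

We begin with two lemmas about the loss landscape. The first says that an affine function cannot be small throughout an event of constant probability. It will be used again for the initialization.

\begin{lemma}[Anti-concentration on an event]\label{lem:spread}
If $\Pr[S]\ge q>0$, then for all $u\in\R^{d+1}$ and $k\in\{1,2\}$,
\[
\E\big[|u^\top x|^k\,\one_S\big]\ge\frac q2\Big(\frac q4\Big)^k\norm u^k .
\]
\end{lemma}

\begin{proof}
By scaling, let $\norm u=1$. It suffices to show $\Pr[|u^\top x|<q/4]\le q/2$, because then $|u^\top x|\ge q/4$ on a part of $S$ of probability at least $q/2$. Let $a=\norm{\tu}$. If $a=0$, then $|u^\top x|=1$ and we are done. Otherwise, since $e^{-s}\le1/(1+s)$ for $s\ge0$, the density of $u^\top x$ at a point $z\in[-\frac14,\frac14]$ is
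\[
\frac{e^{-(z-b_u)^2/(2a^2)}}{a\sqrt{2\pi}}\le\frac1{\sqrt{2\pi}\sqrt{a^2+(b_u-z)^2}}\le\frac1{\sqrt{2\pi}\,(1-|z|)}\le1 .
\]
The middle step is the triangle inequality for the unit vector $(a,b_u)$ and the vector $(0,z)$. Now integrate over $|z|<q/4$.
\end{proof}

The second lemma applies to any neuron that fits $f_v$ better than the zero function does.

\begin{lemma}[The gradient dominates the loss]\label{lem:pl}
Let $\delta>0$, and set $\gamma=\delta^6/(32B^{12})$ and $\mu=\gamma^2$. If $F(w)\le F(0)-\delta$, then $\norm{\nabla F(w)}^2\ge2\mu F(w)$.
\end{lemma}

\begin{proof}
Let $S=\{w^\top x\ge0,\ v^\top x\ge0\}$. Outside $S$ one of $f_w,f_v$ vanishes, so there $f_v^2-(f_w-f_v)^2\le0$. By Cauchy--Schwarz and \eqref{eq:moments},
\[
2\delta\le\E\big[f_v^2-(f_w-f_v)^2\big]\le\E[f_v^2\,\one_S]\le B^2\sqrt{3\,\Pr[S]} .
\]
Thus $\Pr[S]\ge\delta^2/B^4$. Next, $(f_w-f_v)\,\sigma'(w^\top x)\,(w-v)^\top x$ is nonnegative because $\sigma$ is nondecreasing, and on $S$ it equals $((w-v)^\top x)^2$. So Lemma~\ref{lem:spread} with $k=2$ gives
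\begin{equation}\label{eq:corr}
\iprod{\nabla F(w),w-v}\ge\E\big[((w-v)^\top x)^2\,\one_S\big]\ge\gamma\norm{w-v}^2 .
\end{equation}
Hence $\norm{\nabla F(w)}^2\ge\gamma^2\norm{w-v}^2\ge2\mu F(w)$, by \eqref{eq:basic}.
\end{proof}

\subsection{Main proof strategy}

By \eqref{eq:noise}, gradient descent on $L$ is gradient descent on $F$ with a bounded error in each gradient. We maintain the single invariant $F(w_t)\le F(w_0)$, so we need to know what one inexact step does to $F$. Although $\nabla F$ is not Lipschitz, the expansion
\begin{equation}\label{eq:expand}
F(w)=F(0)+\tfrac12\E[f_w^2]-\E[f_wf_v]
\end{equation}
explains why this is harmless. The only nonsmooth term is $-\E[f_wf_v]$, which is concave in $w$ because $f_v\ge0$, and so lies below its linearization. The next lemma checks the resulting bound directly.

\begin{lemma}[Descent without smoothness]\label{lem:descent}
For all $w,g\in\R^{d+1}$ and $\eta\in(0,1]$,
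\[
F(w-\eta g)\le F(w)-\frac\eta2\norm{\nabla F(w)}^2+\frac\eta2\norm{g-\nabla F(w)}^2 .
\]
\end{lemma}

\begin{proof}
For all $s,t\in\R$ and $a\ge0$,
\begin{equation}\label{eq:scalar}
(\sigma(t)-a)^2\le(\sigma(s)-a)^2+2(\sigma(s)-a)\,\sigma'(s)\,(t-s)+(t-s)^2 .
\end{equation}
Indeed, if $s\ge0$, the right side is $(t-a)^2$, which is at least $(\sigma(t)-\sigma(a))^2=(\sigma(t)-a)^2$. If $s<0$, it is $a^2+(t-s)^2\ge a^2+\sigma(t)^2\ge(\sigma(t)-a)^2$.

Put $s=w^\top x$, $t=(w-\eta g)^\top x$ and $a=f_v$ in \eqref{eq:scalar}, and take expectations. This yields
\[
F(w-\eta g)\le F(w)-\eta\iprod{\nabla F(w),g}+\frac{\eta^2}2\norm g^2 .
\]
Bound $\eta^2$ by $\eta$ and complete the square.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:init} below provides constants $c,\delta\in(0,1)$ such that $F(w_0)\le F(0)-\delta$ with probability at least $c$. Fix such a $w_0$, and let $\mu\in(0,1)$ be the constant of Lemma~\ref{lem:pl}. Put $g_t=\nabla L(w_t)$ and $\xi=\OPT$. All we use about the steps $w_{t+1}=w_t-\eta g_t$ is the following consequence of \eqref{eq:noise}:
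\begin{equation}\label{eq:oracle}
\norm{g_t-\nabla F(w_t)}^2\le2\xi\qquad\text{whenever }F(w_t)\le F(0)-\delta .
\end{equation}
We claim that
\begin{equation}\label{eq:goal}
\min\{F(w_0),F(w_T)\}\le\xi/\mu+e^{-\eta\mu T}F(0).
\end{equation}
This is clear if $F(w_0)\le\xi/\mu$. Otherwise we show by induction on $t$ that
\begin{equation}\label{eq:induct}
F(w_t)-\xi/\mu\le(1-\eta\mu)^t\,\big(F(w_0)-\xi/\mu\big),
\end{equation}
which implies \eqref{eq:goal}. The case $t=0$ is trivial. If \eqref{eq:induct} holds at time $t$, then $F(w_t)\le F(w_0)\le F(0)-\delta$. So Lemma~\ref{lem:descent}, Lemma~\ref{lem:pl} and \eqref{eq:oracle} give
\[
F(w_{t+1})\le(1-\eta\mu)F(w_t)+\eta\xi .
\]
Subtracting $\xi/\mu$ from both sides gives \eqref{eq:induct} at time $t+1$.

Finally, $F(0)\le B^2/2$, so \eqref{eq:basic} and \eqref{eq:goal} yield
\[
\min\{L(w_0),L(w_T)\}\le(2+2/\mu)\,\OPT+B^2e^{-\eta\mu T}.
\]
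The theorem follows with $C=\max\{2+2/\mu,\,B^2\}$. \qed

\section{Random Initialization}\label{sec:init}

It remains to show that $w_0$ improves on the zero function by a constant. We pair each initializer with its negative.

\begin{lemma}[One of the two signs is good]\label{lem:init}
There are $c,\delta\in(0,1)$, depending only on $C_1$ and $C_2$, such that the initializer \eqref{eq:w0} satisfies $F(w_0)\le F(0)-\delta$ with probability at least $c$.
\end{lemma}

\begin{proof}
Let $S=\{v^\top x\ge1\}$. Then $f_v\ge\one_S$, and since $v\in H$ we have $\Pr[S]\ge p\coloneqq\Pr[Z\ge C_1(1+C_2)]$. Lemma~\ref{lem:spread} with $k=1$ gives $\E[|w^\top x|\,f_v]\ge\kappa\norm w$ for every $w$, where $\kappa=p^2/8$.

Add the expansions \eqref{eq:expand} for $w$ and $-w$, using $f_w+f_{-w}=|w^\top x|$ and $f_w^2+f_{-w}^2=(w^\top x)^2$:
\begin{equation}\label{eq:pair}
F(w)+F(-w)-2F(0)=\tfrac12\E[(w^\top x)^2]-\E[|w^\top x|\,f_v]\le\tfrac12\norm w^2-\kappa\norm w .
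\end{equation}
If $\kappa/2\le\norm w\le\kappa$, the right side is at most $-\kappa^2/4$. Then $F(w)$ or $F(-w)$ is at most $F(0)-\delta$, where $\delta=\kappa^2/8$. Since $w_0$ and $-w_0$ have the same distribution,
\[
\Pr[F(w_0)\le F(0)-\delta]\ge\frac12\,\Pr\Big[\frac\kappa2\le r|Z|\le\kappa\Big]\ge\frac{\kappa}{2r}\,\varphi\Big(\frac\kappa r\Big)\ge\frac{\kappa\,\varphi(C_1\kappa)}{4C_1}\eqqcolon c,
\]
where $\varphi$ is the standard normal density.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Analysis of Gradient Descent with Finite Samples}\label{sec:samples}

Sampling error is one more error in the gradient, so the finite-sample guarantee \cite[Theorem~6.1]{ATV} needs no new analysis of the iterates. Let $\widehat{\mathbb E}$ denote the average over $n$ i.i.d.\ samples from $D$, drawn independently of $w_0$, and let $\widehat L(w)=\frac12\widehat{\mathbb E}[(f_w-y)^2]$.

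\begin{theorem}\label{thm:samples}
In the setting of Theorem~\ref{thm:main}, fix $\eps\in(0,1)$ and suppose $|y|\le B_Y$ with $B_Y\ge1$. If $n\ge\mathrm{poly}(d,1/\eps,B_Y)$, then with probability at least $c/2$ the iterates $w_{t+1}=w_t-\eta\nabla\widehat L(w_t)$ satisfy $\min\{L(w_0),L(w_T)\}\le2C\cdot\OPT+2\eps$, for all $\eta$ and $T$ as in that theorem.
\end{theorem}

We use a standard uniform convergence bound. For every square-integrable $h(x,y)$, the deviation $\Delta_h=\sup_w|(\widehat{\mathbb E}-\mathbb E)[h\,\one\{w^\top x\ge0\}]|$ satisfies
\begin{equation}\label{eq:vc}
\E[\Delta_h]\le2\sqrt{2\E[h^2]\log(2N)/n},\qquad N=(n+1)^{d+1}.
\end{equation}
This follows from symmetrization and Massart's lemma, because by Sauer's lemma halfspaces cut out at most $N$ subsets of the sample \cite[Chapters~6 and~26]{SB}.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $W=\{w:F(w)\le F(0)-\delta\}$. For $w\in W$, the middle term of \eqref{eq:corr} equals $\E[(f_w-f_v)^2\one_S]\le2F(w)\le B^2$. Hence $\norm w\le R\coloneqq B+B/\sqrt\gamma$ on $W$.

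The $i$th coordinate of $\nabla L(w)$ is $\E[(\sum_jw_jx_ix_j-x_iy)\,\one\{w^\top x\ge0\}]$, where subscripts denote coordinates, and likewise for $\nabla\widehat L$. So $\norm{\nabla\widehat L-\nabla L}\le R\Delta$ on $W$, where $\Delta=\sum_{i,j}\Delta_{x_ix_j}+\sum_i\Delta_{x_iy}$. Each function $h$ in this sum has $\E[h^2]\le3B_Y^2$, so \eqref{eq:vc} gives $\E[\Delta]=O(B_Yd^{5/2}\sqrt{\log(n+1)/n})$. By Markov's inequality, polynomially many samples ensure $R^2\Delta^2\le\mu\eps/2$ with probability at least $1/2$.

On this event, \eqref{eq:noise} shows that \eqref{eq:oracle} holds for $g_t=\nabla\widehat L(w_t)$ and $\xi=2\,\OPT+\mu\eps/2$. Independently, $w_0\in W$ with probability at least $c$. When both occur, \eqref{eq:goal} and \eqref{eq:basic} give $\min\{L(w_0),L(w_T)\}\le(2+4/\mu)\,\OPT+\eps+B^2e^{-\eta\mu T}$.
\end{proof}

\section{Conclusion}

The guarantee of \cite{ATV} follows from a global quadratic upper bound on $F$, a Polyak--\L{}ojasiewicz inequality on one sublevel set, and the sign symmetry of the initializer. We have not optimized the constants, which deteriorate quickly as $C_1C_2$ grows. Some deterioration is to be expected, since no efficient correlational statistical query algorithm achieves a constant factor for arbitrary bias \cite{GV}.

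\appendix

\section{Proof for Non-Gaussian Marginals (Theorem~\ref{thm:general})}\label{app:general}

The Gaussian entered the proof of Theorem~\ref{thm:main} in three places: the moments \eqref{eq:moments}, Lemma~\ref{lem:spread}, and the event $S$ in Lemma~\ref{lem:init}. Assumptions (i), (ii) and (iii) supply the respective replacements.

\paragraph{Moments.}
Let $\lambda=(1+\beta_4^{1/4})^2\ge1$. By (i) and Minkowski's inequality, $\E[(u^\top x)^4]\le\lambda^2\norm u^4$, and hence $\E[(u^\top x)^2]\le\lambda\norm u^2$. The arguments of Section~\ref{sec:prelims} now give
\[
F(w)\le\tfrac\lambda2\norm{w-v}^2,\qquad\norm{\nabla L(w)-\nabla F(w)}^2\le2\lambda\,\OPT .
\]
In the proof of Lemma~\ref{lem:descent}, $\eta^2$ becomes $\lambda\eta^2$. So that lemma holds as stated for $\eta\le1/\lambda$.

\paragraph{Anti-concentration.}
Let $K=\beta_3+4\lambda$. We claim that $\Pr[|u^\top x|<\tau]\le K\sqrt\tau$ when $\norm u=1$ and $0<\tau\le1/4$. If $\norm{\tu}\ge\sqrt\tau$, this follows from (ii). Otherwise $|b_u|\ge3/4$, so the event forces $|\tu^\top\tx|>1/2$, which has probability at most $4\lambda\tau$ by Markov's inequality. Taking $\tau=\tau_q\coloneqq(q/(2K))^2$, we obtain as in Lemma~\ref{lem:spread} that
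\begin{equation}\label{eq:spread2}
\E\big[|u^\top x|^k\,\one_S\big]\ge\frac q2\,\tau_q^k\,\norm u^k\qquad\text{whenever }\Pr[S]\ge q>0 .
\end{equation}

\paragraph{Initialization.}
Let $m=\beta_0/(2C_1)$ and $S=\{v^\top x\ge m\}$. Since $\norm{\tv}\ge1/C_1$ and $b_v/\norm{\tv}\ge-C_1C_2$, assumption (iii) and Cauchy--Schwarz give
\[
2m\le\E[f_v]\le m+B\sqrt{\lambda\,\Pr[S]} .
\]
So $\Pr[S]\ge p\coloneqq m^2/(\lambda B^2)$. By \eqref{eq:spread2} and $f_v\ge m\one_S$, the bound in \eqref{eq:pair} becomes $\lambda(\frac12\norm w^2-\kappa\norm w)$ with $\kappa=mp\tau_p/(2\lambda)$. Lemma~\ref{lem:init} follows with $\delta=\lambda\kappa^2/8$ and the same formula for $c$.

\paragraph{Convergence.}
The first display in the proof of Lemma~\ref{lem:pl} now shows that both neurons are active with probability at least $q\coloneqq\delta^2/(\lambda^2B^4)$. By \eqref{eq:spread2}, that lemma holds with $\gamma=q\tau_q/2$ and $\mu=\gamma^2/\lambda<1$. Condition \eqref{eq:oracle} holds with $\xi=\lambda\,\OPT$, and the proof of \eqref{eq:goal} is unchanged. Hence, with probability at least $c$, for all $0<\eta\le1/\lambda$ and $T\ge0$,
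\[
\min\{L(w_0),L(w_T)\}\le(2+2\lambda/\mu)\,\OPT+\lambda B^2e^{-\eta\mu T}.
\]
This proves Theorem~\ref{thm:general} with $C=\max\{2+2\lambda/\mu,\,\lambda B^2\}$. \qed

\end{document}
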